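# MOMENTUM IN BLOCK-RANDOMIZED TENSOR CP DECOMPOSITION: A SHARP BARRIER AND AN ACCELERATED ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block-randomized stochastic algorithms for the canonical polyadic decomposition (CPD) update one factor matrix from a few sampled fibers. We ask whether momentum can reduce their cost near an exact decomposition from the condition number $\kappa$ to $\sqrt\kappa$. For every regular decomposition of any order and rank, we characterize the best mean-square rate of all methods that depend differentiably on these stochastic gradients. The class includes arbitrary momentum, AdaGrad stepsizes and arbitrary preconditioners. For generic third-order tensors with two nearly parallel columns in one factor, every such method needs $\Omega(\kappa)$ fibers. On an explicit family of rank $R$, the optimum is $\Theta(R\kappa\log(1/\varepsilon))$, and it is attained without momentum. We then show that the obstruction lies in the choice of blocks. With different blocks, the same sampling and a comparable cost per fiber, momentum attains the $\sqrt\kappa$ rate at every regular decomposition.

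**Key words:** *momentum, fiber sampling, canonical polyadic decomposition, lower bound, acceleration*

**Mathematics Subject Classification:** *15A69, 90C15, 90C26, 90C60*

## 1 Introduction

The CPD expresses a tensor as a sum of rank-one terms and is a basic model for multiway data [9]. Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, and collect the factors $A_{(n)}\in\mathbb R^{I_n\times R}$ in one vector $x$. The least squares problem is

$$\min_x\ f(x)=\tfrac12\|\mathcal T(x)-\mathcal X\|_F^2,\qquad \mathcal T(x)=\sum_{r=1}^R A_{(1)}(:,r)\circ\cdots\circ A_{(N)}(:,r).\tag{1.1}$$

There are $J_n=\prod_{l\ne n}I_l$ mode-$n$ fibers $X_{n,j}\in\mathbb R^{I_n}$. The corresponding fiber of $\mathcal T(x)$ is $A_{(n)}h_{n,j}$, where $h_{n,j}^T$ is a row of the Khatri-Rao product of the other factors. For each $n$, the objective is therefore the average over $j$ of

$$f_{n,j}(x)=\tfrac{J_n}{2}\|A_{(n)}h_{n,j}-X_{n,j}\|^2.$$

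Battaglino, Ballard and Kolda [1] used sampled fibers within alternating least squares (ALS). Fu et al. [5] replaced the least squares solves by gradient steps. Their algorithm BrasCPD draws a mode $n$ and a set $\mathcal F$ of $B$ fibers. Up to normalization, it then takes a step with the gradient

$$G_{n,\mathcal F}(x)=\frac1B\sum_{j\in\mathcal F}E_n\nabla f_{n,j}(x),\tag{1.2}$$

where $E_n$ projects onto the coordinates of $A_{(n)}$. The variant with AdaGrad stepsizes is called AdaCPD.

To speed up these algorithms, Wang, Cui and Han [21] added heavy-ball momentum, obtaining mBrasCPD and mAdaCPD. They proved a stationarity result for the former and observed gains in experiments. Further momentum schemes followed [13, 18, 22]. To our knowledge, none of the available guarantees improves the dependence on the condition number $\kappa$. Momentum for deterministic ALS is studied in [4, 14], but there every step reads the whole tensor.

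Linear least squares gives reasons for optimism. Block randomization alone can be accelerated [16], and so can data sampling alone [6, 12]. When both are present, a linear rate without acceleration is known [17]. The known negative results concern particular momentum recursions [7, 15] or worst-case convex losses [23]. They do not decide whether a better scheme could accelerate (1.2).

In this paper we answer that question near an exact decomposition, with the error measured in mean square.

1. For every regular decomposition we define a number $\nu$. Among all methods that depend differentiably on the gradients (1.2), the optimal asymptotic number of fibers per factor $e$ of error reduction lies between $\nu/2$ and $N(1+\nu)$ (Theorem 3.4).
2. For generic third-order tensors with two nearly parallel columns in one factor, $\nu$ has order $\kappa$ (Theorem 4.3). On an explicit family, BrasCPD without momentum is optimal up to an absolute constant (Theorem 4.2).
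3. A new choice of blocks gives an algorithm, sBrasCPD, with the $\sqrt\kappa$ rate at every regular decomposition (Theorem 3.6). On the explicit family it reads $O(R\sqrt\kappa\log(1/\varepsilon))$ fibers, whatever the size of the tensor.

Section 2 describes the algorithms, and Section 3 proves the general bounds. Section 4 evaluates them for collinear factors. Section 5 concludes.

## 2 Algorithms

### 2.1 Smooth factor-block methods

We first define the class to which the lower bounds apply. Fix an exact decomposition $x^*$. A *smooth rule* is a map $\Phi(x^{(0)},g)$ of the initial point and a finite list $g$ of gradients such that

$$\Phi\text{ is differentiable at }(x^*,0),\qquad \Phi(x,0)=x\ \text{ for }x\text{ near }x^*.\tag{2.1}$$

The second condition says that the method stays where it is if every gradient it has seen is zero.

> **Algorithm 1** A smooth factor-block method reading at most $m$ fibers
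>
> **Input:** $x^{(0)}$; a schedule $(n_k,B_k)_{k\le T}$ with $1\le B_k\le J_{n_k}/2$ and $\sum_kB_k\le m$.
>
> 1: **for** $k=1,\dots,T$ **do**
>
> 2: form finitely many points by smooth rules from $x^{(0)}$ and the gradients of earlier iterations;
>
> 3: draw a new, independent, uniform set $\mathcal F_k$ of $B_k$ mode-$n_k$ fibers;
>
> 4: evaluate $G_{n_k,\mathcal F_k}$ at the points of line 2;
>
> 5: **end for**
>
> **Output:** a smooth rule applied to $x^{(0)}$ and all the gradients.

The schedule may be random, independently of $x^{(0)}$. The rules may depend on $k$, on the schedule and even on $x^*$. They see the sets $\mathcal F_k$ only through the gradients.

The class contains unconstrained BrasCPD and mBrasCPD with any prescribed parameter sequences. It contains AdaCPD, mAdaCPD and Adam with a positive offset in the denominator. It also allows any number of momentum buffers, iterate averaging, gradient differences on a common batch, and preconditioning by the exact inverse Hessian. If $x^*$ has positive entries, nonnegativity constraints are covered too, because the projection is locally the identity.

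### 2.2 sBrasCPD

The blocks of the new algorithm are subspaces. For $n\ge2$, let $P_n$ be the orthogonal projector onto the column space of $A_{(n)}^{(0)}$. If $A^*_{(n)}$ has rank less than $\min\{I_n,R\}$, take $P_n=\mathrm{Id}$ instead. For a direction $U=(U_{(1)},\dots,U_{(N)})$, define

$$\begin{aligned}\tilde E_1U&=(U_{(1)},P_2U_{(2)},\dots,P_NU_{(N)}),\\ \tilde E_nU&=(0,\dots,0,(\mathrm{Id}-P_n)U_{(n)},0,\dots,0),\qquad n\ge2.\end{aligned}\tag{2.2}$$

These orthogonal projectors sum to the identity. The first block contains the first factor and all movements of the other factors within their column spaces. The remaining blocks change those column spaces. We replace (1.2) by

$$\tilde G_{n,\mathcal F}(x)=\frac NB\sum_{j\in\mathcal F}\tilde E_n\nabla f_{n,j}(x).\tag{2.3}$$

> **Algorithm 2** sBrasCPD: momentum with subspace blocks
>
> **Input:** $x^{(0)}$; sample size $B$; parameters $\alpha,\gamma,\theta$.
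>
> 1: compute $P_2,\dots,P_N$; set $z^{(0)}=x^{(0)}$;
>
> 2: **for** $k=0,1,\dots$ **do**
>
> 3: $y=(x^{(k)}+\theta z^{(k)})/(1+\theta)$;
>
> 4: draw $n$ uniformly, then a uniform set $\mathcal F$ of $B$ mode-$n$ fibers;
>
> 5: $x^{(k+1)}=y-\alpha\tilde G_{n,\mathcal F}(y)$;
>
> 6: $z^{(k+1)}=(1-\theta)z^{(k)}+\theta y-\gamma\tilde G_{n,\mathcal F}(y)$;
>
> 7: **end for**
>
> **Output:** the last $x^{(k)}$.

For $l\ge2$, the gradient of $f_{1,j}$ with respect to $A_{(l)}$ has only one nonzero row. Hence, after an orthonormal basis for each column space has been computed once, an iteration costs $O(BR\sum_lI_l)$ operations. For fixed $N$ and comparable dimensions, this is the order of the cost of BrasCPD.

The momentum recursion is that of Jain et al. [6]; see also [12]. The splitting (2.2) is related to the orthogonal splitting of the Tucker tangent space [8]. Updating several factors from one sample also occurs in entry and subtensor sampling [10, 20].

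## 3 Convergence Analysis

We use the standard assumption for the local analysis of CPD [19].

**Assumption 3.1.** The decomposition $\mathcal X=\mathcal T(x^*)$ is *regular*: no factor has a zero column, and the Jacobian $D$ of $\mathcal T$ at $x^*$ has a kernel of dimension $(N-1)R$.

Let $\mathcal O$ be the set obtained from $x^*$ by multiplying the $N$ columns of each rank-one term by positive numbers with product one. It is a smooth manifold of exact decompositions, and its tangent space at $x^*$ is $\ker D$.

The Hessian of $f$ at $x^*$ is $M=D^TD$. Let $L$ and $\mu$ be its largest and smallest nonzero eigenvalues, and put $\kappa=L/\mu$. Write $M^+$ for its pseudoinverse, $\Pi$ for the orthogonal projector onto its range, and $\|u\|_{M^+}^2=u^TM^+u$.

For a method started at $x^{(0)}=x^*+te$, define the *local error factor*

$$\mathrm{err}=\sup_{e=\Pi e,\ \|e\|=1}\ \lim_{t\to0}\ t^{-2}\,\mathbb E\,\mathrm{dist}^2(x^{\rm out},\mathcal O).$$

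Any guarantee $\mathbb E\,\mathrm{dist}^2(x^{\rm out},\mathcal O)\le\varepsilon\,\mathrm{dist}^2(x^{(0)},\mathcal O)$ that holds on a neighborhood of $x^*$ implies $\mathrm{err}\le\varepsilon$.

All fiber gradients vanish at $x^*$, so $x^{\rm out}=x^*+tYe+o(t)$ for a random matrix $Y$. There are finitely many sampling outcomes, and $\mathrm{dist}(x^*+u,\mathcal O)=\|\Pi u\|+o(\|u\|)$. Therefore

$$\mathrm{err}=\sup_{e=\Pi e,\ \|e\|=1}\mathbb E\|\Pi Ye\|^2.\tag{3.1}$$

Let $S_{n,j}$ be the projector that keeps only the $j$th mode-$n$ fiber of a tensor. The derivative of $G_{n,\{j\}}$ at $x^*$ and its mean over $j$ are

$$K_{n,j}=J_nE_nD^TS_{n,j}D,\qquad K_n=E_nM.$$

Put $\Omega_n(Q)=\mathbb E_j[K_{n,j}QK_{n,j}^T]$ and $\mathcal Q=\{Q\succeq0:\ Q=\Pi Q\Pi,\ \operatorname{tr}Q=1\}$. We define the *sampling condition number*

$$\nu=\max\big\{t\ge0:\ \text{some }Q\in\mathcal Q\text{ satisfies }\Omega_n(Q)\succeq(1+t)K_nQK_n^T\text{ for all }n\big\}.\tag{3.2}$$

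The value $t=0$ is always feasible. The maximum is finite and attained, since $\mathcal Q$ is compact and $\sum_n\operatorname{tr}(K_nQK_n^T)\ge\mu^2$. Thus $\nu$ is the largest noise-to-signal ratio that one error covariance can impose on all directions of all the block gradients.

The first lemma shows that a small matrix-valued reweighting of a batch removes its signal entirely.

**Lemma 3.1.** *Let $\nu>0$, and let $Q=VV^T$ attain (3.2). Let $\mathcal F$ be a uniform set of $B\le J_n/2$ mode-$n$ fibers, and put $K_{\mathcal F}=B^{-1}\sum_{j\in\mathcal F}K_{n,j}$. There is a square matrix $W=W(\mathcal F)$ such that*

$$\mathbb EW=\mathrm{Id},\qquad \mathbb E[K_{\mathcal F}VW]=0,\qquad \mathbb E[W^TW]\preceq(1+2B/\nu)\,\mathrm{Id}.$$

*Proof.* Put $\Sigma=\Omega_n(Q)-K_nQK_n^T$ and $\Delta=(K_{\mathcal F}-K_n)V$. Then $\mathbb E\Delta=0$. The variance formula for sampling without replacement gives

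$$\mathbb E[\Delta\Delta^T]=c\,\Sigma,\qquad c=\frac{J_n-B}{B(J_n-1)}\ge\frac1{2B}.$$

Since $\Sigma\succeq\nu(K_nV)(K_nV)^T$, we have

$$\Sigma\Sigma^+K_nV=K_nV,\qquad (K_nV)^T\Sigma^+K_nV\preceq\nu^{-1}\mathrm{Id}.$$

Take $W=\mathrm{Id}-c^{-1}\Delta^T\Sigma^+K_nV$. Its mean is the identity, and

$$\mathbb E[K_{\mathcal F}VW]=K_nV-\Sigma\Sigma^+K_nV=0,\qquad \mathbb E[W^TW]=\mathrm{Id}+c^{-1}(K_nV)^T\Sigma^+K_nV.$$

The last matrix is at most $(1+2B/\nu)\,\mathrm{Id}$. $\square$

The next two lemmas concern Algorithm 2. As $x^{(0)}\to x^*$, each $P_n$ tends to a projector $P_n^*$ with $P_n^*A_{(n)}^*=A_{(n)}^*$. In these lemmas, $\tilde E_n$ is formed from the limiting projectors. Let $\Theta_n$ be the orthogonal projector onto the range of $D\tilde E_n$, and set

$$\vartheta=\sum_{n=1}^NJ_n\max_j\|\Theta_nS_{n,j}\|_2^2,\qquad \rho=N\Big(1+\frac\vartheta B\Big).$$

We choose the parameters

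$$\alpha=\frac1{\rho L},\qquad\theta=\frac1{\rho\sqrt\kappa},\qquad\gamma=\frac\theta\mu.\tag{3.3}$$

**Lemma 3.2.** *Let $g$ be the derivative of $\tilde G_{n,\mathcal F}$ at $x^*$ in a direction $y$. Then $g=\Pi g$, and, averaging over $n$ and $\mathcal F$,*

$$\mathbb Eg=My,\qquad \mathbb E\|g\|^2\le\rho L\|Dy\|^2,\qquad \mathbb E\|g\|_{M^+}^2\le\rho\|Dy\|^2.$$

*Proof.* Let $n\ge2$. The mode-$n$ fibers of a tensor in the range of $D\tilde E_n$ lie in $\ker P_n^*$. For $l\ne n$, those of a tensor in the range of $D\tilde E_l$ lie in the range of $P_n^*$. The $N$ ranges are therefore mutually orthogonal. Since $D=\sum_lD\tilde E_l$, it follows that $D\tilde E_n=\Theta_nD$. Consequently,

$$g=D^T\zeta,\qquad \zeta=\frac{NJ_n}B\sum_{j\in\mathcal F}\Theta_nS_{n,j}Dy.$$

We have $\mathbb E\zeta=\sum_n\Theta_nDy=Dy$. The variance of a batch mean is at most $1/B$ times the second moment of one sample. Hence

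$$\mathbb E\|\zeta\|^2\le N\sum_n\Big(\|\Theta_nDy\|^2+\frac{J_n}B\sum_j\|\Theta_nS_{n,j}\|_2^2\,\|S_{n,j}Dy\|^2\Big)\le\rho\|Dy\|^2.$$

Finally, $\|D^T\zeta\|^2\le L\|\zeta\|^2$ and $\|D^T\zeta\|_{M^+}^2\le\|\zeta\|^2$. $\square$

The last bound in Lemma 3.2 contains no condition number. This is what the new blocks achieve, and it lets us use the potential function of [6].

**Lemma 3.3.** *Linearize an iteration of Algorithm 2 at $(x^*,x^*)$, and write it as $(x,z)\mapsto(x^+,z^+)$ in error coordinates. Put*

$$\Psi(x,z)=\|\Pi x\|^2+\mu\|z\|_{M^+}^2+\|(\mathrm{Id}-\Pi)(z-x)\|^2.$$

*Then $\mathbb E\Psi(x^+,z^+)\le(1-\theta)\Psi(x,z)$.*

*Proof.* The gradient $g$ depends only on $\Pi y$ and satisfies $g=\Pi g$. The vector $(\mathrm{Id}-\Pi)(z-x)$ is thus multiplied by $(1-\theta)/(1+\theta)$. For the other two terms we may assume that $x$ and $z$ lie in the range of $\Pi$.

Let $w=(1-\theta)z+\theta y$, so that $\theta w=y-(1-\theta)x$. By (3.3), $\alpha\rho L=1$ and $\mu\gamma^2\rho=\alpha$. Lemma 3.2, convexity and $\mu\|y\|_{M^+}^2\le\|y\|^2$ give

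$$\begin{aligned}\mathbb E\|x^+\|^2&\le\|y\|^2-\alpha\|Dy\|^2,\\ \mu\,\mathbb E\|z^+\|_{M^+}^2&\le(1-\theta)\mu\|z\|_{M^+}^2+\theta\|y\|^2-2\theta\langle w,y\rangle+\alpha\|Dy\|^2.\end{aligned}$$

The right sides add up to $(1-\theta)\big(\mu\|z\|_{M^+}^2+2\langle x,y\rangle-\|y\|^2\big)$. It remains to use $2\langle x,y\rangle-\|y\|^2\le\|x\|^2$. $\square$

We can now state the main results. The first determines what can be achieved with the original blocks.

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(i) If $\nu>0$, every smooth factor-block method reading at most $m$ fibers satisfies*

$$\mathrm{err}\ge\exp(-2m/\nu).$$

*(ii) For every $\nu'>\nu$ there are matrices $\Lambda_1,\dots,\Lambda_N$ and a constant $C$ with the following property. For all $m$, performing $m$ steps $x\leftarrow x-\Lambda_nG_{n,\{j\}}(x)$ with uniform $n$ and $j$ gives*

$$\mathrm{err}\le C\Big(1-\frac1{N(1+\nu')}\Big)^m.$$

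*Proof.* (i) We use a matrix version of the change-of-measure argument of Chapman and Robbins [2]. Condition on the schedule. Let $W_k=W(\mathcal F_k)$ be given by Lemma 3.1, with the same $V$ for all $k$. Put $\mathbf W=W_1W_2\cdots W_T$, a product of independent matrices.

Let $Y$ be the derivative with respect to $x^{(0)}$, at $x^*$, of any query point or of the output. We claim that

$$\mathbb E[YV\mathbf W]=V.\tag{3.4}$$

By (2.1) and the chain rule, $Y-\mathrm{Id}$ is a finite sum of terms $\Gamma K_{\mathcal F_k}Y'$. Here $\Gamma$ is deterministic, and $Y'$ is the derivative of an earlier query point, formed in iteration $k$. In particular, $Y'$ depends only on $\mathcal F_1,\dots,\mathcal F_{k-1}$.

By induction and $\mathbb EW_l=\mathrm{Id}$, we have $\mathbb E[Y'VW_1\cdots W_{k-1}]=V$. Independence then gives

$$\mathbb E[K_{\mathcal F_k}Y'V\mathbf W]=\mathbb E\big[K_{\mathcal F_k}\,\mathbb E[Y'VW_1\cdots W_{k-1}]\,W_k\big]=\mathbb E[K_{\mathcal F_k}VW_k]=0.$$

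This proves (3.4).

Taking expectations over $W_1,W_2,\dots$ in turn shows that

$$\mathbb E[\mathbf W^T\mathbf W]\preceq\prod_k(1+2B_k/\nu)\,\mathrm{Id}\preceq e^{2m/\nu}\,\mathrm{Id}.$$

Now let $Y$ belong to the output. Since $\Pi V=V$, (3.4) and the Cauchy-Schwarz inequality yield

$$\|V\|_F^4=\big(\mathbb E\langle\Pi YV,V\mathbf W^T\rangle\big)^2\le e^{2m/\nu}\,\|V\|_F^2\ \mathbb E\|\Pi YV\|_F^2.$$

Average over the schedule. Some nonzero column $v$ of $V$ then satisfies $\mathbb E\|\Pi Yv\|^2\ge e^{-2m/\nu}\|v\|^2$, and (3.1) gives the assertion.

(ii) We combine a Kalman-type gain with a fixed-point argument familiar from nonlinear Perron-Frobenius theory [11]. For $\tau>0$ and $Q\in\mathcal Q$, put

$$\Lambda_n=QK_n^T(\Omega_n(Q)+\tau\,\mathrm{Id})^{-1},\qquad \mathcal R_n(Q)=Q-\Lambda_nK_nQ.$$

Expanding the product shows that

$$0\preceq\mathbb E_j\big[(\mathrm{Id}-\Lambda_nK_{n,j})Q(\mathrm{Id}-\Lambda_nK_{n,j})^T\big]=\mathcal R_n(Q)-\tau\Lambda_n\Lambda_n^T\preceq\mathcal R_n(Q)\preceq Q.\tag{3.5}$$

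After division by its trace, $N^{-1}\sum_n\mathcal R_n(Q)+\tau\Pi$ defines a continuous map of the compact convex set $\mathcal Q$ into itself. Brouwer's theorem provides $Q_\tau\in\mathcal Q$ and $0<\lambda_\tau\le1+\tau\operatorname{tr}\Pi$ with

$$\frac1N\sum_n\mathcal R_n(Q_\tau)+\tau\Pi=\lambda_\tau Q_\tau.\tag{3.6}$$

In particular, $Q_\tau$ is positive definite on the range of $\Pi$. Hence $ee^T\preceq C_\tau Q_\tau$ for all unit vectors $e$ in that range. Use the gains belonging to $Q_\tau$. By (3.5) and (3.6), the second moment of the linearized error after $m$ steps is at most $C_\tau\lambda_\tau^mQ_\tau$. Thus $\mathrm{err}\le C_\tau\lambda_\tau^m$.

It remains to bound $\lambda_\tau$. Equation (3.6) implies, for each $n$,

$$Q_\tau K_n^T(\Omega_n(Q_\tau)+\tau\,\mathrm{Id})^{-1}K_nQ_\tau\preceq N\big((1-\lambda_\tau)Q_\tau+\tau\Pi\big).$$

By the Cauchy-Schwarz inequality, all vectors $u,y$ satisfy

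$$(u^TK_nQ_\tau y)^2\le N\,\big[u^T(\Omega_n(Q_\tau)+\tau\,\mathrm{Id})u\big]\,\big[y^T((1-\lambda_\tau)Q_\tau+\tau\Pi)y\big].$$

Let $\tau\to0$ along a sequence on which $(Q_\tau,\lambda_\tau)\to(Q,\lambda)$, and take $y=K_n^Tu$. We obtain

$$K_nQK_n^T\preceq N(1-\lambda)\,\Omega_n(Q)\qquad\text{for all }n.$$

The left side is nonzero for some $n$, so $\lambda<1$. Definition (3.2) now gives $N(1-\lambda)\ge1/(1+\nu)$. A sufficiently small $\tau$ in the sequence proves (ii). $\square$

For comparison we record the rate of BrasCPD. The argument is the one used for linear equations in [17].

**Proposition 3.5.** *Let Assumption 3.1 hold, and put $\ell=\sum_nJ_n\max_j\|h_{n,j}(x^*)\|^2$. After $m$ steps $x\leftarrow x-\ell^{-1}G_{n,\{j\}}(x)$ with uniform $n$ and $j$,*

$$\mathrm{err}\le\Big(1-\frac{\mu}{N\ell}\Big)^m.$$

*Consequently, $\nu\le2N\ell/\mu$.*

*Proof.* We have $\|K_{n,j}e\|=J_n\|h_{n,j}\|\,\|S_{n,j}De\|$, so $\sum_n\mathbb E_j\|K_{n,j}e\|^2\le\ell\|De\|^2$. One linearized step therefore satisfies

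$$\mathbb E\|\Pi e^+\|^2\le\|\Pi e\|^2-\frac2{N\ell}\|De\|^2+\frac1{N\ell}\|De\|^2\le\Big(1-\frac\mu{N\ell}\Big)\|\Pi e\|^2.$$

The bound on $\nu$ follows by comparison with Theorem 3.4(i). $\square$

The second main result is acceleration with the new blocks.

**Theorem 3.6.** *Let Assumption 3.1 hold, and run Algorithm 2 with the parameters (3.3).*

*(i) After $k$ iterations, $\mathrm{err}\le2(1-\theta)^k$. Hence, for $0<\varepsilon<1$, reaching $\mathrm{err}\le\varepsilon$ takes at most*

$$N(B+\vartheta)\sqrt\kappa\,\ln(2/\varepsilon)+B\quad\text{fibers}.$$

*(ii) For every $\eta\in(0,1)$ there is a neighborhood of $x^*$ with the following property. From each $x^{(0)}$ in it, with probability at least $1-\eta$, the iterates converge to a point of $\mathcal O$ and*

$$\mathrm{dist}^2(x^{(k)},\mathcal O)\le\frac4\eta\Big(1-\frac1{2\rho\sqrt\kappa}\Big)^k\mathrm{dist}^2(x^{(0)},\mathcal O)\qquad\text{for all }k.$$

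*Proof.* (i) Start at $x^*+te$. Over a fixed number of steps the gradients are $O(t)$, so replacing $P_n$ by $P_n^*$ changes the iterates by $o(t)$. Now apply Lemma 3.3, (3.1) and $\Psi(e,e)\le2\|e\|^2$.

(ii) Let $p(x)$ be the point of $\mathcal O$ nearest to $x$. This map is smooth near $x^*$, and its derivative at $x^*$ is $\mathrm{Id}-\Pi$. For a state $s=(x,z)$, put

$$\xi(s)=(x-p(x),\,z-p(x)),\qquad \phi(s)=\Psi_0(\xi(s)),$$

where

$$\Psi_0(u,w)=\|u\|^2+\mu\|w\|_{M^+}^2+\|(\mathrm{Id}-\Pi)w\|^2.$$

The form $\Psi_0$ is positive definite. If $\xi'$ denotes the derivative of $\xi$ at $s^*=(x^*,x^*)$, then $\Psi_0\circ\xi'=\Psi$. Moreover,

$$\mathrm{dist}^2(x,\mathcal O)\le\phi(x,z),\qquad\phi(x,x)\le2\,\mathrm{dist}^2(x,\mathcal O).\tag{3.7}$$

Each of the finitely many update maps $F$ is polynomial in the state and the projectors. It fixes $\bar s=(p(x),p(x))$, because all fiber gradients vanish on $\mathcal O$. Since $\xi(\bar s)=0$ and $s-\bar s=\xi(s)$, expansion about $\bar s$ gives

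$$\xi(F(s))=\xi'F'\xi(s)+o(1)\|\xi(s)\|,\qquad \xi(s)=\xi'\xi(s)+o(1)\|\xi(s)\|.$$

Here $F'$ is the linear map of Lemma 3.3, and $o(1)$ is uniform as $s\to s^*$ and $x^{(0)}\to x^*$.

Lemma 3.3 therefore yields a radius $r_0>0$ and a constant $C$ such that, for $\|s-s^*\|\le r_0$ and $x^{(0)}$ close to $x^*$,

$$\mathbb E\phi(F(s))\le(1-\theta/2)\phi(s),\qquad\|F(s)-s\|\le C\sqrt{\phi(s)}.$$

The second inequality holds because $F(s)-s$ is locally Lipschitz and vanishes at $\bar s$.

Let $\sigma$ be the first time at which $\|s_k-s^*\|>r_0$. Then $(1-\theta/2)^{-k}\phi(s_k)\mathbf 1_{\{k<\sigma\}}$ is a nonnegative supermartingale. By Jensen's inequality,

$$\mathbb E\sum_{k<\sigma}\|s_{k+1}-s_k\|\le C\sqrt{\phi(s_0)}\sum_{k\ge0}(1-\theta/2)^{k/2}.$$

The right side tends to zero as $x^{(0)}\to x^*$. By Markov's inequality, $\mathrm P(\sigma<\infty)\le\eta/2$ for all starts in a small enough neighborhood.

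By the maximal inequality, the supermartingale exceeds $2\phi(s_0)/\eta$ with probability at most $\eta/2$. Outside these two events, (3.7) gives the stated bound. The path then has finite length almost surely, so it converges, and its limit lies in $\mathcal O$. $\square$

**Remark 3.7.** The number $\vartheta$ is bounded independently of the conditioning. Let $P_1^*$ project onto the column space of $A_{(1)}^*$. For $l\ne n$, the mode-$l$ fibers of tensors in the range of $\Theta_n$ lie in the range of $P_l^*$. Hence

$$\vartheta\le\sum_n\prod_{l\ne n}\Big(I_l\max_iP_l^*(i,i)\Big)\le\sum_nJ_n.$$

The first bound involves only the coherences of the subspaces onto which the $P_l^*$ project. The proofs also remain valid if $L$ and $\vartheta$ are replaced by upper bounds and $\mu$ by a positive lower bound.

**Remark 3.8.** Theorem 3.4(i) is a mean-square bound and makes no assertion about individual runs. It does not cover nondifferentiable rules such as restart tests. Nor does it cover coefficients that depend on the sampled indices, as in sketched ALS. Some restriction of this kind is necessary: a single-fiber gradient typically determines the fiber and its index, and from these one could simulate Algorithm 2.

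## 4 Tensors with Collinear Factors

Nearly parallel columns in one factor form a *bottleneck*, a well-known cause of slow convergence in CPD [3]. In this section we evaluate our bounds analytically in that situation. Take $N=3$, and denote the columns of the three factors by $a_r,b_r,c_r$.

**Lemma 4.1.** *Suppose that $A_{(1)}^TA_{(1)}=A_{(2)}^TA_{(2)}=\omega\,\mathrm{Id}$ with $\omega>0$, that $R\ge2$, and that any two of the $c_r$ are linearly independent. Then the decomposition is regular. The nonzero eigenvalues of $M$ are*

- *$\omega^2$ and $\omega^2+2\omega\|c_r\|^2$;*
- *$\omega$ times the eigenvalues of the Gram matrices of the pairs $(c_r,c_s)$, $r\ne s$;*
- *$\omega\|c_r\|^2$, if $\max\{I_1,I_2\}>R$.*

*Proof.* Write a direction $e$ as

$$\dot a_r=\sum_sp_{sr}a_s+a_r^\perp,\qquad \dot b_s=\sum_rq_{rs}b_r+b_s^\perp,\qquad \dot c_r,$$

where $a_r^\perp$ and $b_s^\perp$ are orthogonal to the respective column spaces. Then

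$$\begin{aligned}De={}&\sum_ra_r^\perp\circ b_r\circ c_r+\sum_ra_r\circ b_r^\perp\circ c_r+\sum_{s\ne r}a_s\circ b_r\circ(p_{sr}c_r+q_{rs}c_s)\\&+\sum_ra_r\circ b_r\circ\big(\dot c_r+(p_{rr}+q_{rr})c_r\big).\end{aligned}\tag{4.1}$$

The summands are mutually orthogonal and involve disjoint groups of variables. Each $p_{sr}^2$ and $q_{rs}^2$ has weight $\omega$ in $\|e\|^2$.

The first two sums give the eigenvalues $\omega\|c_r\|^2$, and the third gives the Gram eigenvalues. For a summand of the last sum, the map times its adjoint is $\omega^2\mathrm{Id}+2\omega c_rc_r^T$, and the kernel has dimension two. Thus $\dim\ker D=2R$. $\square$

For $s\ne r$, let $v^{sr}$ be the direction with $\dot a_r=a_s$, $\dot b_s=-b_r$ and all other columns zero. For arbitrary factors,

$$Dv^{sr}=a_s\circ b_r\circ(c_r-c_s).$$

When $c_r$ is close to $c_s$, the changes in the two factors almost cancel. Their sampling errors in (1.2) are independent, so these do not cancel.

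To quantify this, regard a matrix $U=[U_1,\dots,U_R]$ as a direction in the first factor, and index the mode-1 fibers by $(j,k)$. Then

$$\langle U,K_{1,(j,k)}e\rangle=J_1\Big\langle(De)(:,j,k),\ \sum_tb_t(j)c_t(k)U_t\Big\rangle.\tag{4.2}$$

The inequality in (3.2) is homogeneous in $Q$, so we omit the trace normalization below.

### 4.1 An explicit family

Let $2\le R<I$, and let $\mathbf 1,z_1,\dots,z_R$ be distinct columns of a Hadamard matrix of order $I$. They are orthogonal and have entries $\pm1$. For $0<\delta\le1/2$, take

$$a_r=b_r=z_r,\qquad c_r=\mathbf 1+\delta z_r.\tag{4.3}$$

**Theorem 4.2.** *The decomposition (4.3) is regular, with $\kappa=2+3/\delta^2$. Let $0<\varepsilon<1$. To reach $\mathrm{err}\le\varepsilon$:*

*(i) every smooth factor-block method needs at least $\frac1{56}R\kappa\ln(1/\varepsilon)$ fibers;*

*(ii) BrasCPD with $B=1$ and no momentum needs at most $\lceil6R\kappa\ln(1/\varepsilon)\rceil$ fibers;*

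*(iii) sBrasCPD with any $B\le R$ needs at most $25R\sqrt\kappa\ln(2/\varepsilon)$ fibers.*

*Proof.* Lemma 4.1 gives $\mu=I^2\delta^2$ and $L=I^2(3+2\delta^2)$.

(i) Take $Q=\sum_{s\ne r}v^{sr}(v^{sr})^T$. By (4.1), each $v^{sr}$ is orthogonal to $\ker D$. With $u_{st}=\langle z_s,U_t\rangle$, formula (4.2) becomes

$$\langle U,K_{1,(j,k)}v^{sr}\rangle=I^2\delta\,z_r(j)\big(z_r(k)-z_s(k)\big)\sum_tu_{st}z_t(j)c_t(k).$$

By orthogonality, its mean over $(j,k)$ is $I^2\delta^2u_{sr}$. Its second moment is

$$I^4\delta^2\,\mathbb E_k\Big[(z_r(k)-z_s(k))^2\sum_tu_{st}^2c_t(k)^2\Big]\ge\tfrac12I^4\delta^2\sum_tu_{st}^2,$$

because $c_t(k)\ge1/2$ and $\mathbb E_k(z_r(k)-z_s(k))^2=2$. Summing over all pairs $s\ne r$ gives

$$\Omega_1(Q)\succeq\frac{R-1}{2\delta^2}K_1QK_1^T.$$

Mode 2 is symmetric. For mode 3 we have $K_3v^{sr}=0$, since $z_s\circ z_r$ is orthogonal to every $z_t\circ z_t$.

Therefore $1+\nu\ge(R-1)/(2\delta^2)\ge2$. Since $\kappa\le7/(2\delta^2)$, we obtain

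$$\nu\ge\frac{R-1}{4\delta^2}\ge\frac{R\kappa}{28}.$$

Now apply Theorem 3.4(i).

(ii) In Proposition 3.5, $\ell\le I^2R(\frac94+\frac94+1)$. Hence $3\ell/\mu\le6R\kappa$.

(iii) Let $\mathcal Z$ and $\mathcal C$ be the spans of the $z_r$ and of the $c_r$. By (4.1), the range of $\Theta_1$ is the orthogonal sum of the spaces

$$\mathcal Z^\perp\circ z_r\circ c_r,\qquad z_s\circ z_r\circ\operatorname{span}(c_r,c_s)\quad(s\ne r),\qquad z_r\circ z_r\circ\mathcal C.$$

Consider a coordinate vector of $\mathbb R^I$. Its squared projection onto $z_r$ is $1/I$, and onto $c_r$ it is at most $2/I$. Its squared projections onto $\operatorname{span}(c_r,c_s)$ and $\mathcal C$ are at most $3/I$ and $(R+1)/I$, because these spaces lie in the spans of $3$ and $R+1$ Hadamard columns.

Now take a tensor supported on one mode-1 fiber. Write that fiber as $y+y^\perp$, with $y\in\mathcal Z$ and $y^\perp\in\mathcal Z^\perp$. Its image under $\Theta_1$ has squared norm at most

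$$\frac{2R}{I^2}\|y^\perp\|^2+\frac{3(R-1)+R+1}{I^2}\|y\|^2.$$

Mode 1 thus contributes at most $4R$ to $\vartheta$.

The ranges of $\Theta_2$ and $\Theta_3$ are $\bigoplus_rz_r\circ\mathcal Z^\perp\circ c_r$ and $\bigoplus_rz_r\circ z_r\circ\mathcal C^\perp$. By the same estimates they contribute at most $2R$ and $R$. Hence $\vartheta\le7R$, and Theorem 3.6(i) gives the result. $\square$

These bounds do not depend on $I$. If $I^2\ge R\kappa\ln(1/\varepsilon)$, a single batch of more than $I^2/2$ fibers already exceeds the count in (i). In that range, larger batches and variance reduction based on a full pass cannot improve on (i) either.

### 4.2 Generic bottlenecks

The obstruction does not rely on orthogonality, and one pair of close columns is enough to produce it.

**Theorem 4.3.** *Let $R\ge2$ and $I_1,I_2,I_3\ge R(R+1)/2$. Fix vectors $a_1,\dots,a_R$, $b_1,\dots,b_R$ and $w,c_2,\dots,c_R$ outside a certain proper algebraic set, and put $c_1=c_2+\delta w$. For small $\delta>0$ the decomposition is regular, and*

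$$\nu\asymp\kappa\asymp\delta^{-2}\qquad(\delta\to0).$$

*For $0<\varepsilon\le1/2$, the best smooth factor-block method therefore needs $\Theta(\kappa\log(1/\varepsilon))$ fibers, whereas sBrasCPD with $B=1$ needs $O(\sqrt\kappa\log(1/\varepsilon))$. The constants depend only on the fixed vectors.*

*Proof.* **Step 1: generic conditions.** For $(s,r)\in\{(1,2),(2,1)\}$, let

$$Z^{sr}=a_sb_r^T-\sum_t\beta_t^{sr}a_tb_t^T$$

be the component of $a_sb_r^T$ orthogonal to all the matrices $a_tb_t^T$. Write $*$ for the entrywise product. We require two conditions.

(a) The vectors $a_q*a_t$, $q\le t$, are linearly independent. The same holds for the family $(b_t)$ and for the family $(w,c_2,\dots,c_R)$.

(b) All the coefficients $\beta_t^{sr}$ are nonzero.

Condition (a) says that no nonzero quadratic form in $R$ variables vanishes on all rows of the corresponding matrix. It is generic in the stated dimensions and invariant under a change of basis within a family. It also implies that each family is linearly independent.

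The coefficients in (b) are rational functions of the vectors. Suppose that the Gram matrices of $(a_t)$ and $(b_t)$ have diagonal entries $1$ and off-diagonal entries $\tau$. The normal equations then give

$$\beta^{sr}=(\tau,\tau,\tau^2,\dots,\tau^2)+O(\tau^3).$$

No coefficient vanishes identically, so (b) is generic too.

**Step 2: upper bounds.** Fixed invertible maps in modes 1 and 2 make $(a_t)$ and $(b_t)$ orthonormal. They preserve the rank of $D$ and change its nonzero singular values by bounded factors. Lemma 4.1 thus gives regularity, $L\asymp1$ and $\mu\asymp\delta^2$.

The upper bounds now follow from Proposition 3.5, Theorem 3.6 and Remark 3.7. By Theorem 3.4(i), it remains to prove $\nu\gtrsim\delta^{-2}$.

**Step 3: two directions with a small mean gradient.** Let $D_0$ be the Jacobian at $\delta=0$, so that $D=D_0+O(\delta)$. Let $\mathcal Y^{sr}$ be the component of $a_s\circ b_r\circ w$ orthogonal to the range of $D_0$. Put

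$$u^{sr}=\pm v^{sr}-\delta D_0^+(a_s\circ b_r\circ w),$$

with the sign for which $D(\pm v^{sr})=\delta\,a_s\circ b_r\circ w$. Since $D_0^T\mathcal Y^{sr}=0$,

$$Du^{sr}=\delta\,\mathcal Y^{sr}+O(\delta^2),\qquad Mu^{sr}=O(\delta^2).\tag{4.4}$$

The third diagonal block of $M$ is invertible and independent of $\delta$. We may therefore change the third factor of $u^{sr}$ by $O(\delta^2)$ so that $K_3u^{sr}=0$. This preserves (4.4).

Let $\mathcal U=\operatorname{span}(a_t)\otimes\operatorname{span}(b_t)\otimes\mathbb R^{I_3}$. Consider the subspace of directions whose first two factors have columns in these two spans. Both $D$ and $D_0$ map this subspace into $\mathcal U$, and its orthogonal complement into $\mathcal U^\perp$. It follows that $u^{sr}$ lies in the subspace, and so $Du^{sr}\in\mathcal U$.

Finally, replace $u^{sr}$ by $\Pi u^{sr}$, which does not change $Du^{sr}$. Set $Q=\sum u^{sr}(u^{sr})^T$, summing over the two pairs.

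**Step 4: the noise is nondegenerate.** Since $Du^{sr}\in\mathcal U$, it suffices in (4.2) to consider matrices $U$ with columns in $\operatorname{span}(a_t)$. We claim that such a matrix is zero if

$$\Big\langle\mathcal Y^{sr}(:,j,k),\ \sum_tb_t(j)c_t(k)U_t\Big\rangle=0\tag{4.5}$$

for both pairs and all $j,k$, where now $c_1=c_2$.

Let $w'$ be the component of $w$ orthogonal to $\mathcal C_0=\operatorname{span}(c_2,\dots,c_R)$. The range of $D_0$ is the orthogonal sum of $\operatorname{span}(a_t\circ b_t)\otimes\mathcal C_0^\perp$ and a space of tensors with mode-3 fibers in $\mathcal C_0$. Hence the mode-3 fibers of $\mathcal Y^{sr}-Z^{sr}\circ w'$ lie in $\mathcal C_0$.

For fixed $j$, equation (4.5) is thus a linear relation among the vectors $w'*c_t$ and $c_q*c_t$ with $2\le q\le t$. These are independent by (a). The coefficients of $w'*c_t$ give, for $Z=Z^{sr}$,

$$(Z^TU_1)*b_1+(Z^TU_2)*b_2=0,\qquad (Z^TU_t)*b_t=0\quad(t\ge3).$$

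Put $\hat U=A_{(1)}^TU$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^R$. Expand these relations in the independent vectors $b_q*b_t$. For some scalars $\lambda$ and $\lambda'$, we obtain

$$\begin{aligned}(e_2e_1^T-\operatorname{diag}\beta^{12})\,\hat U&=\lambda\,(e_1e_2^T-e_2e_1^T),\\(e_1e_2^T-\operatorname{diag}\beta^{21})\,\hat U&=\lambda'(e_1e_2^T-e_2e_1^T).\end{aligned}$$

The coefficient matrix in the first equation is triangular, and it is invertible by (b). Hence $\hat Ue_1=(\lambda/\beta_2^{12})e_2$. The $(1,1)$ entry of the second equation then reads $\lambda/\beta_2^{12}=0$. Thus $\lambda=0$, so $\hat U=0$ and $U=0$. This proves the claim.

**Step 5: comparison of noise and signal.** By Step 4, the sum of the squares of the left sides of (4.5) is a positive definite form in $U$. This form does not depend on $\delta$. Together with (4.2) and (4.4), it yields constants $c,C>0$ such that, for small $\delta$,

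$$\langle U,\Omega_1(Q)U\rangle\ge c\,\delta^2\|U\|_F^2,\qquad\langle U,K_1QK_1^TU\rangle\le C\delta^4\|U\|_F^2.$$

In particular, $Q\ne0$. Mode 2 is symmetric, and $K_3QK_3^T=0$. Definition (3.2) gives $1+\nu\gtrsim\delta^{-2}$. $\square$

**Remark 4.4.** Draw the fixed vectors of Theorem 4.3 with independent uniform entries in $[0,1]$, the distribution used for the synthetic factors in [21]. Almost surely they are generic and positive. The lower bound then applies to nonnegative mBrasCPD, and to nonnegative mAdaCPD with a positive offset, for all choices of their parameters. It leaves room for gains by a constant factor, so it is consistent with the experiments in [21].

## 5 Conclusion

We characterized the optimal local mean-square rate of smooth methods built on block-randomized fiber gradients. At a generic third-order bottleneck their cost is proportional to $\kappa$, whatever momentum or preconditioner is used. The cause is that factors whose changes nearly cancel are updated from independent samples. Placing these changes in one block removes the obstruction, and momentum then attains the $\sqrt\kappa$ rate at every regular decomposition. The results are local and concern exactly decomposable tensors. Global guarantees, noisy data and the practical performance of sBrasCPD remain to be studied.
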